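# A short convergence proof for a non-monotonic self-adaptive Popov scheme for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ur Rehman, Kumam, Kumam and Shutaywi studied a Popov-type subgradient extragradient method with a non-monotonic step size rule in a real Hilbert space. Their main theorem states that the iterates converge weakly to an equilibrium and that their projections onto the solution set converge strongly to the same point. We derive both conclusions from one inequality by varying its test point. The problem is assumed solvable, and the bi-function is pseudo-monotone, of Lipschitz type, sequentially weakly upper semi-continuous in its first argument, and convex and sub-differentiable in its second. As in the original proof, the Lipschitz-type inequality is used with its last point possibly outside the feasible set, and an example shows that this cannot be avoided. The shorter argument also enlarges the range of the step size parameter from $\mu<1/3$ to $\mu<2/5$, which is sharp.

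**Keywords:** equilibrium problem; Popov's method; subgradient extragradient method; non-monotonic step size rule; weak convergence

**Mathematics Subject Classification:** 47J25, 47H05, 65K15

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(v,v)=0$ for $v\in C$. The *equilibrium problem* reads:

$$\text{Find } \wp^*\in C \text{ such that } f(\wp^*,y)\ge 0,\quad \forall\, y\in C. \tag{EP}$$

Its solution set is denoted by $S$. We work with the following conditions:

**(c1)** $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$;

**(c2)** there are $c_1,c_2>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall\,x,y\in C,\ z\in\mathcal H;$$

**(c3)** $\limsup_{n} f(x_n,y)\le f(x,y)$ whenever $y\in C$, $\{x_n\}\subset C$ and $x_n\rightharpoonup x$;

**(c4)** $f(x,\cdot)$ is convex and sub-differentiable on $\mathcal H$ for each $x$.

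Problem (EP) includes variational inequalities, fixed point problems and Nash equilibria [2]. Extragradient methods for it were developed in [7, 18]. Lyashko and Semenov [13] adapted the method of Popov [17], which gives

$$\begin{cases}u_{n+1}=\arg\min_{y\in C}\{\chi f(v_n,y)+\frac12\|u_n-y\|^2\},\\ v_{n+1}=\arg\min_{y\in C}\{\chi f(v_n,y)+\frac12\|u_{n+1}-y\|^2\}.\end{cases}\tag{1.1}$$

Following an idea from [3], the first minimization can be performed over a half-space [11, 14]. Hieu et al. [9] used non-increasing step sizes that require no knowledge of $c_1,c_2$. Ur Rehman et al. [19] allowed the step sizes to increase by summable amounts, a device used for variational inequalities in [12]. Their main result [19, Theorem 3.3] states that, for $\mu\in(0,\frac13)$, the iterates of Algorithm 1 below satisfy $u_n\rightharpoonup\wp^*\in S$ and $P_S(u_n)\to\wp^*$.

Two points about its hypotheses should be made clear. First, $S\neq\emptyset$ is implicit in [19]. Second, (c2) is printed there with $z\in C$, but it is applied in [19, (3.4)] with $z=u_{n+1}$, which need not belong to $C$. With only the printed condition the theorem is false (Example 5.1). We have therefore stated (c2) in the form used in [19], and we apply it to exactly the same triples of points.

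The proof in [19] follows the usual pattern. It telescopes an estimate at a solution, returns to the optimality conditions to examine cluster points, and applies a lemma on summable perturbations and Opial's lemma. A second argument shows that $\{P_S(u_n)\}$ is a Cauchy sequence, and a third identifies its limit. The shortest route that we know how to assemble from the literature replaces the telescoping by a Lyapunov function and quotes the Cauchy argument from the theory of quasi-Fejér sequences [6, Proposition 3.6]. It still passes through all of these stages.

This suggests a question: *can both conclusions be read directly from the one-step estimate?* We show that they can. The contributions are the following.

- We prove one inequality, (3.2), for an arbitrary test point $y\in C$. The choice $y=v_n$ bounds its error term, $y\in S$ gives descent, and a general $y$ shows that weak cluster points are solutions.
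- The choice $y=P_S(u_n)$ then shows that $P_S(u_n)$ converges strongly to *every* weak cluster point, which gives both conclusions at once. Opial's lemma, the perturbation lemma, the Cauchy argument and the identification of the limit are no longer needed. No convergence result is quoted.
- Under (c1)–(c4) and $S\ne\emptyset$, the proof covers all $\mu\in(0,\frac25)$. For every $\mu\ge\frac25$ the method can cycle.

Several ingredients are known. For variational inequalities, the Lyapunov function used below appears in [8]; see also [10]. The bound obtained from $y=v_n$ is a bi-function form of the stability estimate for two proximal steps with a common centre, familiar from [5, 10]. Keeping the test point free is customary in online learning, and [16, Lemma 4] does so for Popov's method. The expansion in (3.7) is the classical one behind Opial's property [15]. For Fejér monotone sequences, the link between projections and the weak limit is also classical [1, Fact 3.3]. The simplification lies in obtaining everything from (3.2), and especially in the direct estimate (3.8).

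Section 2 fixes the notation and proves one elementary lemma. Section 3 contains the algorithm and the convergence proof. Section 4 treats variational inequalities and fixed points, and Section 5 gives the two examples.

## 2. Preliminaries

The *normal cone* of $C$ at $x\in C$ is
$$N_C(x)=\{\xi\in\mathcal H:\langle \xi,y-x\rangle\le0,\ \forall\,y\in C\},$$
and the *sub-differential* of $f(x,\cdot)$ at $y$ is
$$\partial_2f(x,y)=\{\omega\in\mathcal H: f(x,z)-f(x,y)\ge\langle\omega,z-y\rangle,\ \forall\,z\in\mathcal H\}.$$
The *metric projection* $P_K(u)$ is the point of a non-empty closed convex set $K$ nearest to $u$.

Our only auxiliary tool is the standard three-point inequality (cf. [4]).

**Lemma 2.1.** *Let $h$ be a convex function on a convex set $K\subset\mathcal H$, let $u\in\mathcal H$, and let $x$ minimize $G=h+\|u-\cdot\|^2$ over $K$. Then $G(x)+\|x-y\|^2\le G(y)$ for all $y\in K$.*

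*Proof.* For $0<t<1$,
$$G(x)\le G((1-t)x+ty)\le(1-t)G(x)+tG(y)-t(1-t)\|x-y\|^2.$$
Subtract $(1-t)G(x)$, divide by $t$ and let $t\to0$. □

**Remark 2.1.** The notation $P_S$ is justified by Minty's well-known argument. By (c3), $S$ is closed. By (c1), it lies in the convex set $M=\{p\in C: f(y,p)\le0,\ \forall\,y\in C\}$. Conversely, let $p\in M$, $y\in C$ and $y_t=(1-t)p+ty$ with $0<t<1$. Convexity gives $0=f(y_t,y_t)\le tf(y_t,y)$, so $f(p,y)\ge0$ by (c3). Thus $S=M$ is convex. Below we use only the fact that $P_S(u)$ is a nearest point.

## 3. Main results

We first recall the method of [19].

**Algorithm 1** (ur Rehman et al.)

**Step 0:** Take $u_0,v_0\in C$, $\chi_1=\chi_0>0$, $\mu>0$ and numbers $\varphi_n\ge0$ with $\sum_n\varphi_n<\infty$. Put $n=1$ and
$$u_1=\arg\min_{y\in C}\{\chi_0f(v_0,y)+\tfrac12\|u_0-y\|^2\},\qquad v_1=\arg\min_{y\in C}\{\chi_1f(v_0,y)+\tfrac12\|u_1-y\|^2\}.$$

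**Step 1:** Pick $\omega_{n-1}\in\partial_2f(v_{n-1},v_n)$ with $\xi_n:=u_n-\chi_n\omega_{n-1}-v_n\in N_C(v_n)$, and put
$$\mathcal H_n=\{z\in\mathcal H:\langle\xi_n,z-v_n\rangle\le0\}\supset C.$$

**Step 2:** Put
$$u_{n+1}=\arg\min_{y\in\mathcal H_n}\{\chi_nf(v_n,y)+\tfrac12\|u_n-y\|^2\}.$$

**Step 3:** With $D_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-f(v_n,u_{n+1})$, put
$$\chi_{n+1}=\begin{cases}\min\Big\{\chi_n+\varphi_n,\ \dfrac{\mu(\|v_{n-1}-v_n\|^2+\|u_{n+1}-v_n\|^2)}{2D_n}\Big\}&\text{if }D_n>0,\\[2mm] \chi_n+\varphi_n&\text{otherwise.}\end{cases}\tag{3.1}$$

**Step 4:** Put
$$v_{n+1}=\arg\min_{y\in C}\{\chi_{n+1}f(v_n,y)+\tfrac12\|u_{n+1}-y\|^2\},$$
increase $n$ by one and return to Step 1.

The inclusion in Step 1 is the optimality condition for $v_n$. We let the iteration run indefinitely; the stopping test of [19] is covered by Remark 3.1. Conditions (c1)–(c4) are assumed in the next two lemmas.

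**Lemma 3.1.** *The sequence $\{\chi_n\}$ has a positive limit.*

*Proof.* By (c2), the fraction in (3.1) is at least $\delta=\mu/(2\max\{c_1,c_2\})$. Hence $\chi_n\ge\min\{\chi_0,\delta\}$ by induction. The positive sequence $\chi_n+\sum_{k\ge n}\varphi_k$ is non-increasing, so it converges, and $\sum_{k\ge n}\varphi_k\to0$. □

For $n\ge1$ and $y\in C$, define
$$E_n(y)=\|u_n-y\|^2+\|u_n-v_{n-1}\|^2,\qquad r_n=E_n(v_n).$$

**Lemma 3.2.** *For all $n\ge1$ and $y\in C$,*
$$E_{n+1}(y)+r_n\le E_n(y)+2\chi_nD_n+2\chi_nf(v_n,y).\tag{3.2}$$

*Proof.* Since $y\in\mathcal H_n$, Lemma 2.1 applied to Step 2 gives
$$2\chi_nf(v_n,u_{n+1})+\|u_n-u_{n+1}\|^2+\|u_{n+1}-y\|^2\le2\chi_nf(v_n,y)+\|u_n-y\|^2.\tag{3.3}$$
Since $u_{n+1}\in\mathcal H_n$ and $\omega_{n-1}\in\partial_2f(v_{n-1},v_n)$,
$$\begin{aligned}\|u_n-v_n\|^2+\|u_{n+1}-v_n\|^2-\|u_n-u_{n+1}\|^2&=2\langle u_n-v_n,u_{n+1}-v_n\rangle\\&\le2\chi_n\langle\omega_{n-1},u_{n+1}-v_n\rangle\\&\le2\chi_n[f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)].\end{aligned}\tag{3.4}$$
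Add (3.3) and (3.4), and then add $\|u_n-v_{n-1}\|^2$ to both sides. □

**Theorem 3.3.** *Suppose that* (c1)–(c4) *hold, $S\neq\emptyset$ and $0<\mu<\frac25$. Then the sequences $\{u_n\}$ and $\{v_n\}$ of Algorithm 1 converge weakly to a point $\wp^*\in S$, and $P_S(u_n)\to\wp^*$ strongly.*

*Proof.* **(i) The test point $y=v_n$.** Here (3.2) reads $\|u_{n+1}-v_n\|^2\le\chi_nD_n$. Also $\|v_{n-1}-v_n\|^2\le2r_n$, by the parallelogram law. The rule (3.1) therefore gives $2\chi_{n+1}D_n\le\mu(2r_n+\chi_nD_n)$, that is,
$$\Big(\frac{2\chi_{n+1}}{\chi_n}-\mu\Big)\,2\chi_nD_n\le4\mu\, r_n.\tag{3.5}$$
By Lemma 3.1 the bracket tends to $2-\mu$, which exceeds $4\mu$. So there are $\epsilon>0$ and $N$ such that $2\chi_nD_n\le(1-\epsilon)r_n$ for $n\ge N$. Now (3.2) becomes
$$E_{n+1}(y)+\epsilon\, r_n\le E_n(y)+2\chi_nf(v_n,y),\qquad\forall\,y\in C,\ n\ge N.\tag{3.6}$$

**(ii) Test points $y\in S$.** For these, $f(v_n,y)\le0$ by (c1). Hence $\{E_n(y)\}_{n\ge N}$ is non-increasing and convergent, $\{u_n\}$ is bounded, and $r_n\to0$. In particular $u_n-v_n\to0$ and $u_{n+1}-v_n\to0$, so $u_{n+1}-u_n\to0$.

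**(iii) Arbitrary test points $y\in C$.** By (ii), $E_{n+1}(y)-E_n(y)\to0$. Thus (3.6) and Lemma 3.1 give $\liminf_nf(v_n,y)\ge0$. Let $q$ be any weak cluster point of $\{u_n\}$, say $u_{n_k}\rightharpoonup q$. Then $v_{n_k}\rightharpoonup q$, so $q\in C$, and (c3) gives $f(q,y)\ge0$. Hence $q\in S$.

**(iv) The test point $y=P_S(u_n)$.** Keep $q$ as in (iii) and let $\ell=\lim_nE_n(q)$, which exists by (ii). For all $y\in S$ and $n\ge N$, the monotonicity in (ii) yields
$$E_n(y)\ge\lim_kE_{n_k}(y)=\lim_k\big[E_{n_k}(q)+2\langle u_{n_k}-q,q-y\rangle+\|q-y\|^2\big]=\ell+\|y-q\|^2.\tag{3.7}$$
For the nearest point $y=P_S(u_n)$ we have $E_n(y)\le E_n(q)$, and therefore
$$\|P_S(u_n)-q\|^2\le E_n(q)-\ell\longrightarrow0.\tag{3.8}$$
So $\{P_S(u_n)\}$ has a strong limit $\wp^*\in S$, and every weak cluster point of the bounded sequence $\{u_n\}$ equals $\wp^*$. It follows that $u_n\rightharpoonup\wp^*$, and $v_n\rightharpoonup\wp^*$ by (ii). □

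**Remark 3.1.** In [19] the iteration stops if $u_{n+1}=u_n=v_n$. In that case (3.3) reads $0\le2\chi_nf(v_n,y)$ for all $y\in C$, so $v_n\in S$.

The same proof covers the adaptive form of (1.1), which is [19, Corollary 3.4].

**Corollary 3.4.** *Suppose that* (c1)–(c4) *hold, with* (c2) *required only for $z\in C$, and that $S\ne\emptyset$. Take $u_0,v_{-1},v_0\in C$, $\chi_0>0$, $0<\mu<\frac25$ and a summable sequence $\varphi_n\ge0$. For $n\ge0$ let*
$$\begin{cases}u_{n+1}=\arg\min_{y\in C}\{\chi_nf(v_n,y)+\frac12\|u_n-y\|^2\},\\ v_{n+1}=\arg\min_{y\in C}\{\chi_{n+1}f(v_n,y)+\frac12\|u_{n+1}-y\|^2\},\end{cases}$$
*with $\chi_{n+1}$ given by* (3.1). *Then the conclusions of Theorem 3.3 hold.*

*Proof.* Now $u_{n+1}\in C$, so Lemma 3.1 uses (c2) only on $C$. Lemma 2.1 with $K=C$ gives (3.3). Applied to the minimizer $v_n$ and the point $u_{n+1}$, it also gives the inequality between the first and last members of (3.4), for $n\ge1$. The rest is unchanged. □

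## 4. Applications

Given $\mathcal F:C\to\mathcal H$, put $f(x,y)=\langle\mathcal F(x),y-x\rangle$ for $x\in C$, and $f(x,y)=0$ otherwise. Then (EP) is the *variational inequality*
$$\text{Find }\wp^*\in C\text{ such that }\langle\mathcal F(\wp^*),y-\wp^*\rangle\ge0,\quad\forall\,y\in C.\tag{VIP}$$
In Algorithm 1 we have $u_1=P_C(u_0-\chi_0\mathcal F(v_0))$ and, for $n\ge1$, $\omega_{n-1}=\mathcal F(v_{n-1})$ and
$$\begin{gathered}v_n=P_C(u_n-\chi_n\mathcal F(v_{n-1})),\qquad u_{n+1}=P_{\mathcal H_n}(u_n-\chi_n\mathcal F(v_n)),\\ D_n=\langle\mathcal F(v_{n-1})-\mathcal F(v_n),u_{n+1}-v_n\rangle.\end{gathered}\tag{4.1}$$

**Corollary 4.1.** *Let $\mathcal F$ be $L$-Lipschitz on $C$, let the associated $f$ satisfy* (c1) *and* (c3), *and let* (VIP) *be solvable. For $0<\mu<\frac25$, the iterates of Algorithm 1 and those of Corollary 3.4 converge weakly to a solution of* (VIP).

*Proof.* Condition (c4) is clear. For $x,y\in C$ and every $z\in\mathcal H$,
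$$f(x,z)-f(x,y)-f(y,z)=\langle\mathcal F(x)-\mathcal F(y),z-y\rangle\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2,$$
which is (c2). □

A mapping $T:C\to\mathcal H$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\quad\forall\,x,y\in C.$$

**Corollary 4.2.** *Let $T$ be a sequentially weakly continuous $\kappa$-strict pseudo-contraction with a fixed point. For $\mathcal F=I-T$ and $0<\mu<\frac25$, both methods converge weakly to a fixed point of $T$.*

*Proof.* Expanding the defining inequality gives
$$\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\tfrac{1-\kappa}2\|\mathcal F(x)-\mathcal F(y)\|^2.$$
Thus $\mathcal F$ is Lipschitz and monotone, and (c1) holds. Fixed points solve (VIP). Conversely, taking $x$ to be a solution of (VIP) and $y$ a fixed point gives $\mathcal F(x)=0$. Finally, if $x_n\rightharpoonup x$ in $C$, monotonicity and weak continuity give
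$$\langle\mathcal F(x_n),y-x_n\rangle\le\langle\mathcal F(x_n),y-x\rangle+\langle\mathcal F(x),x-x_n\rangle\to\langle\mathcal F(x),y-x\rangle.$$
This is (c3), so Corollary 4.1 applies. □

## 5. Illustrations

The following examples play no part in the proof. They show the limits of its hypotheses. Both concern the iteration (4.1) in the plane, and both use the following observation. Put $e_n=u_n-\chi_n\mathcal F(v_n)-v_n$. If $\langle\xi_n,e_n\rangle\le0$, then $v_n+e_n\in\mathcal H_n$, and so
$$u_{n+1}=v_n+e_n,\qquad\chi_nD_n=\langle e_n-\xi_n,e_n\rangle.\tag{5.1}$$

**Example 5.1** (Condition (c2) with $z\in C$ does not suffice for Algorithm 1). Let $\mathcal H=\mathbb R^2$, $C=[0,\infty)\times\{0\}$ and $\mathcal F(x)=(1,g(x))$, where $g:C\to\mathbb R$ will be chosen below. On $C\times C$ we have $f(x,y)=y_1-x_1$. For any $g$, therefore, (c1), (c3) and (c4) hold, (c2) holds for $z\in C$, and $S=\{(0,0)\}$.

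Take any $\mu\in(0,\frac13)$ and any admissible $\{\varphi_n\}$. Let $\chi_0=1$, $u_0=(3,0)$, $v_0=(2,0)$ and $g(v_0)=0$, so that $u_1=(2,0)$. Write $s_n=2-\sum_{k=1}^n\chi_k$. Suppose inductively that $g$ has been defined only at $v_0,\dots,v_{n-1}$, that $u_n$ has first coordinate $s_{n-1}$, and that
$$v_{k-1}=(s_{k-1},0),\qquad 0<\chi_k\le\mu^{k-1}\qquad(1\le k\le n).$$
Then $\frac12<s_n<s_{n-1}$. Hence $v_n=(s_n,0)$ is a new point and $\xi_n$ has first coordinate zero. Choose $g(v_n)$ so that $e_n=(0,\pm\chi_n)$, with a sign for which $\langle\xi_n,e_n\rangle\le0$. By (5.1), $u_{n+1}=(s_n,\pm\chi_n)$ and $D_n\ge\chi_n$. The rule (3.1) then gives $0<\chi_{n+1}\le\mu\chi_n$, which completes the induction.

Set $g=0$ at all remaining points. The stopping test is never met, and $u_n\to(s,0)$ with $s\ge\frac12$. This limit is not a solution.

**Example 5.2** (The bound $\frac25$ is sharp). Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta=e^{i\pi/4}$. Let $C$ be the solid regular octagon with vertices $\zeta^n$, and let $\mathcal F(z)=-iz/\sqrt2$. This operator is linear and skew, so (c1)–(c4) hold and $0\in S$. Take $\mu\ge\frac25$, $\chi_0=1$ and $\varphi_n=0$. We claim that
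$$v_n=\zeta^n,\qquad u_n=\tfrac12(\zeta^{n-1}+\zeta^n),\qquad\chi_n=1$$
is a run of Algorithm 1.

Since $\zeta-\zeta^{-1}=i\sqrt2$, we have $u_n-\mathcal F(v_n)=u_{n+1}\in C$ for $n\ge0$. Thus $e_n=\frac12(\zeta^{n+1}-\zeta^n)$, and for $n\ge1$,
$$\xi_n=2u_n-u_{n-1}-v_n=\tfrac12(\zeta^{n-1}-\zeta^{n-2})=-ie_n.$$
This is an outer normal to the edge $[v_n,v_{n+1}]$. Hence $\xi_n\in N_C(v_n)$, and all the projection steps are as claimed. By (5.1), $D_n=\|e_n\|^2$, while $\|v_{n-1}-v_n\|=2\|e_n\|$. The fraction in (3.1) is therefore $5\mu/2\ge1$, so $\chi_{n+1}=1$. The iterates have period eight and do not converge.

## 6. Conclusions

Under (c1)–(c4) and solvability, the convergence theorem of [19] follows from the convergence of the step sizes and the single inequality (3.2). Weak convergence of the iterates and strong convergence of their projections both come from (3.8). The argument applies for $0<\mu<\frac25$, and this interval cannot be enlarged. For the half-space method, the Lipschitz-type condition cannot be restricted to points of the feasible set.

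## References

1. A. Arakcheev, H. H. Bauschke, On Opial's lemma, arXiv:2503.22004.
2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
3. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
4. G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3** (1993), 538–543.
5. C. K. Chiang, T. Yang, C. J. Lee, M. Mahdavi, C. J. Lu, R. Jin, S. Zhu, Online optimization with gradual variations, In: *Conference on Learning Theory*, 2012.
6. P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, (2001), 115–152.
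7. S. D. Flåm, A. S. Antipin, Equilibrium programming using proximal-like algorithms, *Math. Program.*, **78** (1996), 29–41.
8. E. Greenberg, N. Loizou, Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities, arXiv:2610.16886.
9. D. V. Hieu, P. K. Quy, L. V. Vy, Explicit iterative algorithms for solving equilibrium problems, *Calcolo*, **56** (2019), 1–21.
10. Y. G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, On the convergence of single-call stochastic extra-gradient methods, In: *Advances in Neural Information Processing Systems*, **32**, 2019.
11. G. Kassay, T. N. Hai, N. T. Vinh, Coupling Popov's algorithm with subgradient extragradient method for solving equilibrium problems, *J. Nonlinear Convex Anal.*, **19** (2018), 959–986.
12. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.*, **77** (2020), 491–508.
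13. S. I. Lyashko, V. V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, In: *Optimization and Its Applications in Control and Data Sciences*, Springer, (2016), 315–325.
14. Yu. V. Malitsky, V. V. Semenov, An extragradient algorithm for monotone variational inequalities, *Cybern. Syst. Anal.*, **50** (2014), 271–277.
15. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Am. Math. Soc.*, **73** (1967), 591–597.
16. F. Orabona, Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773.
17. L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes*, **28** (1980), 845–848.
18. T. D. Quoc, L. D. Muu, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
19. H. ur Rehman, W. Kumam, P. Kumam, M. Shutaywi, A new weak convergence non-monotonic self-adaptive iterative scheme for solving equilibrium problems, *AIMS Math.*, **6** (2021), 5612–5638.
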